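\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}

\newcommand{\relu}{\operatorname{ReLU}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of Two-Layer Expressivity on Multi-task Recurrence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{chen2026} showed that, after reading $2k$ values, a two-layer causal Transformer can continue any order-$k$ linear recurrence modulo $p$ whose rule comes from a fixed pool. We give a simpler proof with the same architecture, size bounds and logit margin. For each rule, we read its last $k+1$ predictions as a base-$p$ numeral and subtract the numeral formed by the last $k$ observed values and a trailing zero. The difference is a single digit for the true rule, and whenever it is a single digit, it is the next value. One subtraction therefore both tests a rule and returns its answer. The network needs one register per rule and one modular reduction, and the proof needs no error estimates.
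\end{abstract}

\section{Introduction}

Predicting a sequence often involves two jobs: finding out which rule is in force, and applying it. Linear recurrences modulo $p$ isolate these jobs in a clean form. \citet{chen2026} study how Transformers learn such recurrences, and support their experiments with an expressivity theorem: two layers suffice for exact prediction when the rule is hidden in a known finite pool.

Their proof treats the two jobs separately. One modular circuit flags the transitions that each rule violates. The flags are stored, counted and turned into a penalty, which gates a second modular circuit that applies the rule. Lipschitz bounds then carry the softmax error through the network, and a second error analysis handles GELU. We ask:
\begin{center}
\emph{Can one computation both test a rule and apply it?}
\end{center}

It can, as an example in base ten shows. Take the prefix $1,2,3,5$. Modulo $10$, the rule $q_t=q_{t-1}+q_{t-2}$ predicts $3,5,8$ at positions $3,4,5$, and the rule $q_t=2q_{t-1}+3q_{t-2}$ predicts $7,2,9$. The observed values at positions $3,4$ are $3,5$. Now subtract:
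\[
358-350=8,\qquad 729-350=379.
\]
The rule that fits leaves a single digit, which is the next value. The other rule does not. This observation simplifies the proof in three ways.

\begin{itemize}
\item \emph{Testing a rule reduces to a range check.} Forming numerals is linear, so attention can do it. The violation flags, the penalty gate and one of the two modular circuits disappear.
\item \emph{One register per rule is enough.} For $K$ rules, the network updates $K+5$ residual coordinates in place and stores no window of values or flags.
\item \emph{One limit replaces both error analyses.} There are finitely many inputs, so continuity gives the result for softmax attention, with either ReLU or GELU.
\end{itemize}

We keep from \citet{chen2026} the plan of trying every rule on the last $k$ transitions, along with their positional heads, staircase for reduction modulo $p$, quadratic readout and GELU rescaling. The identity behind unique continuation is due to \citet{massey1969}. Everything we use is proved below.

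Section~\ref{sec:setup} fixes the task and the model. Section~\ref{sec:proof} states and proves the theorem, and Section~\ref{sec:conclusion} concludes. Related work is discussed in Appendix~\ref{sec:related}.

\section{Recurrence Prediction: Problem and Model Setup}
\label{sec:setup}

The task and the model are those of \citet[Appendix H]{chen2026}.

\subsection{Problem Setup}

Fix a prime $p$, an order $k\ge1$, and a pool $\mathcal A=\{a^{(1)},\dots,a^{(K)}\}\subseteq\mathbb F_p^k$ of $K\ge1$ rules. We identify $\mathbb F_p$ with the \emph{digits} $0,\dots,p-1$. A rule $a$ \emph{generates} a sequence of digits $q_1,q_2,\dots$ if
\[
q_t\equiv\sum_{i=1}^k a_iq_{t-i}\pmod p\qquad\text{for all }t>k.
\]
The sequence and its prefixes $q_{1:n}$ are \emph{legal} if some rule of $\mathcal A$ generates it. The network reads $q_{1:n}$, is not told the rule, and must output $q_{n+1}$.

\subsection{Model Setup}

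\paragraph{Architecture.}
The network has $L$ blocks, residual width $d$, and $H$ heads per block, each of even dimension $d_h=d/H$. There is no normalization. Position $t$ starts in the state $h_t=(1,q_t,0,\dots,0)\in\mathbb R^d$. Each block applies attention and then a feed-forward network (FFN):
\[
h_t\leftarrow h_t+W_O\operatorname{concat}(o_{t,1},\dots,o_{t,H}),\qquad
h_t\leftarrow h_t+W_2\relu(W_1h_t+b_1)+b_2.
\]
We write $d_{\mathrm{ff}}$ for the largest hidden width of an FFN. The logits $(\lambda_v)_{0\le v<p}$ are a linear function of the final state at position $n$.

\paragraph{Attention.}
A head with matrices $W_Q,W_K,W_V\in\mathbb R^{d_h\times d}$ outputs $\sum_{s\le t}\alpha_{t,s}W_Vh_s$ at position $t$. The weights $\alpha_{t,s}$ are the softmax, over $1\le s\le t$, of the scores
\[
\langle R_tW_Qh_t,\;R_sW_Kh_s\rangle/\sqrt{d_h}.
\]
The rotary position embedding (RoPE) $R_t$ rotates the $j$th pair of coordinates by the angle $t\cdot10000^{-2j/d_h}$, for $0\le j<d_h/2$. We use only the first pair, which is rotated by $t$.

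\section{Expressivity of Two-Layer Transformers}
\label{sec:proof}

\subsection{Statement of the theorem}

Let $J=\lfloor k(p-1)^2/p\rfloor$.

\begin{theorem}[{\citealp[Theorem H.1]{chen2026}}]
\label{thm:main}
Given $p,k,\mathcal A$ and $N\ge2k$, there is a Transformer as in Section~\ref{sec:setup}, with finite real parameters and
\[
L=2,\qquad H=k,\qquad d=2k\left\lceil\frac{kK+k+4}{2k}\right\rceil,\qquad d_{\mathrm{ff}}\le3K(J+1),
\]
whose logits on every legal prefix $q_{1:n}$ with $2k\le n\le N$ satisfy
\[
\lambda_{q_{n+1}}-\lambda_v\ge\tfrac12\qquad\text{for all }v\ne q_{n+1}.
\]
\end{theorem}

Thus a single network, with $d=O(kK)$, $d_h=O(K)$ and $d_{\mathrm{ff}}=O(Kkp)$, is exact for all rules, initial states and lengths in this range.

\subsection{Continuation by one subtraction}

Fix a legal sequence $q$ and a length $n\ge2k$. For a rule $a$, define its prediction at each position $t>k$, and a difference of two numerals:
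\begin{equation}
\label{eq:X}
y_t=\Bigl(\sum_{i=1}^k a_iq_{t-i}\Bigr)\bmod p,\qquad
X=\sum_{i=0}^kp^i\,y_{n+1-i}-\sum_{i=1}^kp^i\,q_{n+1-i}.
\end{equation}
For the rule $a^{(z)}$ we write $y^{(z)}_t$ and $X_z$.

\begin{lemma}[Digit test]
\label{lem:digit}
If $a$ generates $q$, then $X$ is a digit. For any rule $a$, if $X$ is a digit, then $X=q_{n+1}$.
\end{lemma}

\begin{proof}
If $a$ generates $q$, then $y_t=q_t$ for all $t>k$, so $X=q_{n+1}$.

Now let $a$ be any rule for which $X$ is a digit. The two sides of
\[
X+\sum_{i=1}^kp^i\,q_{n+1-i}=\sum_{i=0}^kp^i\,y_{n+1-i}
\]
are base-$p$ expansions of the same integer. Hence $X=y_{n+1}$, and $q_{n+1-j}=y_{n+1-j}$ for $1\le j\le k$. Let $c$ be a rule that generates $q$. It applies at positions $n+1-k,\dots,n+1$, because $n\ge2k$. With $i,j$ running from $1$ to $k$, we get, modulo $p$,
\[
y_{n+1}\equiv\sum_ia_iq_{n+1-i}
\equiv\sum_{i,j}a_ic_j\,q_{n+1-i-j}
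\equiv\sum_jc_jy_{n+1-j}
=\sum_jc_jq_{n+1-j}\equiv q_{n+1}.
\]
Both ends are digits, so they are equal.
\end{proof}

\subsection{Feed-forward circuits on integers}

Define
\begin{align*}
\theta(u)&=\relu(u+1)-\relu(u),\\
\chi(u)&=\theta(u)-\theta(u-p),\\
\psi(u)&=\relu(u)-\relu(u-p)-p\,\theta(u-p).
\end{align*}
Together, $\chi$ and $\psi$ use four hidden units, with inputs $u+1$, $u$, $u-p+1$ and $u-p$.

\begin{lemma}[Remainder and digit filter]
\label{lem:ffn}
Let $u$ be an integer.
\begin{enumerate}
\item[(a)] If $0\le u\le k(p-1)^2$, then $u-p\sum_{m=1}^J\theta(u-mp)=u\bmod p$.
\item[(b)] The pair $(\chi(u),\psi(u))$ equals $(1,u)$ if $u$ is a digit, and $(0,0)$ otherwise.
\end{enumerate}
\end{lemma}

\begin{proof}
On integers, $\theta(u)$ is $1$ for $u\ge0$ and $0$ for $u<0$. So the sum in (a) is $\lfloor u/p\rfloor$, since this is at most $J$. In (b), the ranges $u<0$, $0\le u<p$ and $u\ge p$ give $(0,0)$, $(1,u)$ and $(1-1,\,u-(u-p)-p)=(0,0)$.
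\end{proof}

\subsection{RoPE heads at a prescribed offset}

Suppose the first residual coordinate equals $1$ at every position. For an integer $i\ge0$ and a scale $\beta>0$, we can then choose $W_Q,W_K$ to give the constant query $\beta\sqrt{d_h}\,(\cos i,-\sin i,0,\dots,0)$ and the constant key $(1,0,\dots,0)$. We call this a head with \emph{offset} $i$.

\begin{lemma}[Limit of an offset head]
\label{lem:head}
The weights $\alpha_{t,s}$ of a head with offset $i$ do not depend on the tokens, and they converge as $\beta\to\infty$. If $t>i$, the limit puts all its mass on $s=t-i$.
\end{lemma}

\begin{proof}
The rotated query and key point at angles $t-i$ and $s$, so the score is $\beta\cos(t-i-s)$. The softmax therefore tends to the uniform distribution on those $s\in\{1,\dots,t\}$ that maximize $\cos(t-i-s)$. If $t>i$, the only maximizer is $s=t-i$, because no nonzero integer is a multiple of $2\pi$.
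\end{proof}

\subsection{Construction of the network}
\label{sec:construction}

The stated width gives $d\ge kK+k+4\ge K+5$, and $d_h=d/k$ is an even integer larger than $K$. Name the first $K+5$ residual coordinates
\[
(1,\;q,\;w,\;x_1,\dots,x_K,\;S,\;C).
\]
All but the first two start at zero, and no sublayer writes to the first two. Every head is an offset head with the same scale $\beta$, and all unspecified parameters are zero. As we give the parameters, we follow the \emph{limit network}, in which each attention weight is replaced by its limit from Lemma~\ref{lem:head}. The input is a legal prefix of length $n\ge2k$.

\paragraph{Layer 1: every rule makes its prediction.}
For $1\le i\le k$, head $i$ has offset $i-1$ and takes the coordinate $q$ as its value. The matrix $W_O$ adds $p^i$ times the output of head $i$ to $w$, and $a_i^{(z)}$ times that output to each $x_z$. At every position $t\ge k$, this gives
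\[
w=\sum_{i=1}^kp^i\,q_{t+1-i},\qquad x_z=\sum_{i=1}^ka_i^{(z)}q_{t+1-i}.
\]
The FFN adds $-p\sum_{m=1}^J\theta(x_z-mp)$ to each $x_z$. By Lemma~\ref{lem:ffn}(a), we now have $x_z=y^{(z)}_{t+1}$ at every position $t\ge k$.

\paragraph{Layer 2: only the digits survive.}
For $1\le i\le k$, head $i$ has offset $i$ and takes $(x_1,\dots,x_K)$ as its value, which fits because $d_h>K$. The matrix $W_O$ adds $p^i$ times the output of head $i$ to $(x_1,\dots,x_K)$. At position $n$, the heads read positions $n-k,\dots,n-1$, all of which are at least $k$. So at position $n$,
\[
x_z=\sum_{i=0}^kp^i\,y^{(z)}_{n+1-i},\qquad\text{that is,}\qquad x_z-w=X_z.
\]
The FFN adds $\sum_z\chi(x_z-w)$ to $C$ and $\sum_z\psi(x_z-w)$ to $S$. By Lemma~\ref{lem:ffn}(b), $C$ is the number of $z$ for which $X_z$ is a digit, and $S$ is the sum of these digits. By Lemma~\ref{lem:digit}, $C\ge1$ and $S=Cq_{n+1}$.

\paragraph{Readout.}
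Put $\lambda_v=2vS-v^2C$. In the limit network,
\begin{equation}
\label{eq:margin}
\lambda_{q_{n+1}}-\lambda_v=C\,(q_{n+1}-v)^2\ge1\qquad\text{for all }v\ne q_{n+1}.
\end{equation}

\paragraph{Hidden width.}
The two FFNs have $2JK$ and $4K$ hidden units. Both numbers are at most $3K(J+1)$ unless $J=0$, which happens only for $p=2$, $k=1$. In that case $X_z=(a_1^{(z)}-2)q_n+2a_1^{(z)}q_{n-1}\le2=p$. The units $\relu(X_z-p)$ then vanish, and deleting them leaves $3K$ units without affecting \eqref{eq:margin}.

\subsection{Correctness at a finite attention scale}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
In the network above, only the query matrices depend on $\beta$. On a fixed prefix, each logit is built from finitely many attention weights by sums, products and ReLUs, so it is a continuous function of those weights. By Lemma~\ref{lem:head}, all the weights converge as $\beta\to\infty$, including those at early positions. Hence each logit converges to its value in the limit network. There are finitely many legal prefixes with $2k\le n\le N$, so some finite $\beta$ brings every logit on every such prefix within $\frac14$ of its limit. By \eqref{eq:margin}, the margin is then at least $\frac12$.
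\end{proof}

\subsection{From ReLU to GELU}

The same limit gives the GELU version of the theorem, which \citet{chen2026} also prove. Here $\operatorname{GELU}(u)=u\Phi(u)$, with $\Phi$ the standard normal distribution function.

\begin{corollary}[GELU activation]
Theorem~\ref{thm:main} remains true, with the same sizes and margin, when the FFNs use GELU.
\end{corollary}

\begin{proof}
Replace $(W_1,b_1,W_2)$ by $(\beta W_1,\beta b_1,W_2/\beta)$ in both FFNs, so that each $\relu(u)$ becomes $u\Phi(\beta u)$. The attention weights are unchanged. If $u_\beta\to u$ as $\beta\to\infty$, then $u_\beta\Phi(\beta u_\beta)\to\relu(u)$. Indeed, the factor $\Phi(\beta u_\beta)$ tends to $1$ if $u>0$, tends to $0$ if $u<0$, and is bounded if $u=0$. So the states converge, sublayer by sublayer, to those of the same limit network, and we choose $\beta$ as before.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

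The two-layer theorem follows from the uniqueness of base-$p$ expansions, one exchange of sums, and continuity. The first layer lets every rule predict, and the second keeps the differences that are digits. The argument never uses that $p$ is prime.

The simplification has two costs, neither of which affects the statement of the theorem. Some weights are as large as $p^k$, and we obtain no formula for $\beta$, whereas the proof of \citet{chen2026} supplies one. Whether trained networks compare predictions in this way is a separate, empirical question.

\subsection*{AI use statement}

This paper, including its proofs, was written by an AI system. The proofs have not been checked by a proof assistant.

\appendix
\section{Related Work}
\label{sec:related}

\paragraph{Recurrences and their prediction.}
The closest work is \citet{chen2026}, whose proof is the only earlier proof of Theorem~\ref{thm:main} known to us. They obtain unique continuation from annihilating polynomials. Our Lemma~\ref{lem:digit} uses instead the exchange of sums with which \citet{massey1969} bounds the length of a shift register. \citet{tao2025} study empirically how trained Transformers predict linear congruential generators in context.

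\paragraph{Positional heads and hard-attention limits.}
\citet{cordonnier2020} show that heads at fixed offsets implement convolutions as their scale tends to infinity, and both of our attention sublayers are convolutions of this kind. \citet{barbero2024} build offset heads from RoPE, and \citet{chen2026} use them with explicit error bounds. \citet{yang2024} give quantitative simulations of hard attention by softmax in greater generality.

\paragraph{Windows as numerals.}
Comparing strings by reading them as numbers is classical \citep{karp1987}. In Transformer constructions, related encodings pack a window of tokens into one vector \citep{svete2024,rajaraman2024}. Our addition is to encode each rule's \emph{predictions}, with the prediction for the unseen position as the last digit. A single range check then both verifies the rule and extracts its answer.

\end{document}
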